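# Lagrange multipliers with subcubic overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandru and Trick used the ellipsoid method to reduce the Lagrangean dual, in polynomial time, to the Lagrangean subproblem. With $m$ multipliers, the fastest versions of this reduction known to us spend order $m^3$ arithmetic operations, outside the subproblem, on each bit of accuracy. We lower the exponent to $2.85$ and keep the number of subproblems nearly linear. For multipliers confined to a given box, a randomized algorithm minimizes the dual function to within $\varepsilon$ times a given bound on its variation. It makes $\tilde O(m\log(1/\varepsilon))$ subproblem calls and $\tilde O(m^{2.85}\log(1/\varepsilon))$ further operations. Operations are counted in exact real arithmetic, and bit complexity is not analysed.

The algorithm is a cutting-plane method that seldom computes its centre. It draws Gaussian samples near the centre, which is cheaper, and these suffice to find the next cut. Exact multipliers for integer data with a finite dual value, and a faster minimization of integer-valued submodular functions, follow as consequences.

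**Keywords:** Lagrangean relaxation, computational complexity, cutting-plane methods, randomized algorithms, fast matrix multiplication.

## 1. Introduction

A Lagrangean relaxation is usually chosen so that its subproblem is cheap. A spanning tree, a shortest path or a greedy solution may take almost linear time. When many constraints have been relaxed, the work of choosing the next multipliers can then far exceed the work of evaluating them.

The main theorem of Chandru and Trick [1, Theorem 3.2] makes the dual and the subproblem polynomially equivalent. Its constructive half rests on the ellipsoid method [2], and better cutting-plane methods have since made that half faster. Vaidya [3] obtained a nearly linear number of calls, and Bertsimas and Orlin [4] applied his method to the Lagrangean dual. Lee, Sidford and Wong [5] brought the remaining work down to nearly cubic, and Jiang, Lee, Song and Wong [6] removed the extra logarithms. A recent preprint [7] also reports quadratic work per iteration. Table I compares these bounds with ours.

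**Table I. Cost per bit of accuracy, without polylogarithmic factors**

| Method | Subproblem calls | Other arithmetic operations |
|---|---|---|
| Ellipsoid [1, 2] | $m^2$ | $m^4$ |
| Volumetric [3, 4] | $m$ | $m^{3.38}$ |
| Cubic methods [5, 6] | $m$ | $m^3$ |
| This paper (randomized) | $m$ | $m^{2.85}$ |

For general convex functions the number of calls cannot be improved beyond logarithmic factors [8]. The cubic term has also appeared hard to avoid, because each new cut is multiplied by a dense matrix before the next centre is known. The authors of [6] give evidence that their quadratic cost per call is optimal. To our knowledge, the bound proved here is the first subcubic one. It improves the total time polynomially whenever a call costs $O(m^{2-c})$ operations for a constant $c>0$.

The gain has three restrictions. The algorithm is randomized, and its cost is measured in real arithmetic. It also needs an interior point, so it does not address the pure feasibility problem treated in [5, 6]. Function values supply such a point for the Lagrangean dual. The converse half of the theorem in [1] is unchanged, and we do not pursue bounds that are independent of the size of the numbers [9, 10].

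Section 2 fixes the model and credits the techniques we borrow. Section 3 describes a least-squares centre that tolerates errors, and Section 4 shows how to sample near it without computing it. Section 5 turns these samples into a procedure for rounding a convex body. The main theorem and its consequences are in Section 6.

## 2. Preliminaries

### 2.1. *The dual problem*

Let $X$ be a finite nonempty set and let $A$ have $m$ rows. The problem $\max\{cx: Ax\le b,\ x\in X\}$ has the dual function and dual problem

$$\mathcal L(u)=\max_{x\in X}\{cx+u(b-Ax)\},\qquad d=\inf_{u\ge0}\mathcal L(u).\tag{D}$$

A *call* at $u$ returns $cx$ and $b-Ax$ for an arbitrary maximizer $x$. It therefore gives the value and a subgradient of $\mathcal L$ at $u$. The cost of forming these products is charged to the call. An *operation* is an addition, subtraction, multiplication, division, square root or comparison of real numbers, or the drawing of a standard Gaussian variate.

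### 2.2. *Rounding and sampling*

Write $\|y\|_H=(y^THy)^{1/2}$. We access a convex body $K\subset\mathbb R^n$, $n\ge2$, through the following oracle.

> **Oracle: Separation** $(K,y)$. Decide whether $y\in K$. If not, return $\xi\ne0$ such that $\xi\cdot(y'-y)\le0$ for all $y'\in K$.

**Definition 2.1.** An *$R$-rounding* of $K$ is a point $x$ and a positive definite matrix $H$ such that

$$\{y:\|y-x\|_H\le1/R\}\subseteq K\subseteq\{y:\|y-x\|_H\le1\}.$$

Throughout, $\Lambda\ge C\log(2n)$ is an integer, where $C$ is a sufficiently large absolute constant. The notation $\tilde O$ hides powers of $\Lambda$. We use three standard facts.

- **(F1)** Products of $N\times N$ matrices, and inverses and Cholesky factors of positive definite ones, take $O(N^{2.376})$ operations [11, 12]. For $r\le N^{0.29}$, a matrix product with dimensions $N,N,r$ in any order takes $O(N^{2.001})$ operations [13].
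- **(F2)** Let $M$ be an $r\times k$ standard Gaussian matrix and $0<\zeta<1$. If $k\ge C'(r+t)/\zeta^2$ for a suitable absolute constant $C'$, then $\|MM^T/k-I\|\le\zeta$ with probability at least $1-2e^{-t}$ [14].
- **(F3)** If a set has standard Gaussian measure at least $1/2$, the points at distance more than $t$ from it have measure at most $e^{-t^2/2}$ [15].

Several ingredients below have earlier sources. The centre of Section 3 moves by online Newton steps [16]. Weakening distant cuts, and counting the others by a determinant, follows Atkinson and Vaidya [17]. Controlling a quadratic term by the displacement of the iterate is related to [18]. Section 4 uses deferred matrix updates [19], sketches prepared in bulk [20] and sketched least squares [21]. Section 5 draws on Gaussian smoothing of averaged iterates [22, 23] and on obtaining subgradients by bisection [24].

## 3. A least-squares centre

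Fix an $R$-rounding $(x_0,H_0)$ of $K$ with $R\le e^\Lambda$, and put

$$\theta=1/(16\Lambda),\qquad \gamma=\theta/20.$$

We keep a list of *cuts* $a_i\cdot y\le\tau_i$, $i=1,\dots,T$, each valid for $K$. The list is initially empty. Cut $i$ has slack $s_i(y)=\tau_i-a_i\cdot y$ and a quadratic penalty $q_i$ with $q_i''=1/\kappa_i$, where $\kappa_i\ge1$. Define

$$Q(y)=\tfrac12\|y-x_0\|_{H_0}^2+\sum_i q_i(s_i(y)),$$

$$H=H_0+\sum_i a_ia_i^T/\kappa_i,\qquad G=H_0+\sum_i a_ia_i^T.$$

The *centre* $z$ is the minimizer of $Q$, and $s_i$ abbreviates $s_i(z)$. Note that $H\preceq G$, and that $G$ only grows.

> **Procedure: Step** $(a,\tau)$
>
> The input is a valid cut with $\gamma/2\le\|a\|_{H^{-1}}\le\gamma$ and $|\tau-a\cdot z|\le\gamma^2$.
>
> 1. **Insert** the cut with penalty $q(s)=s^2/2-s$.
> 2. **Select**, at the new centre, a set $I$ that contains every $i$ with $|s_i|>\frac54\theta\kappa_i$ and no $i$ with $|s_i|<\frac34\theta\kappa_i$.
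> 3. **Soften** the cuts in $I$. Choose numbers $\hat s_i$ with $\sum_{i\in I}(\hat s_i-s_i)^2/\kappa_i\le\gamma^2$, and replace $q_i(s)$ by $q_i(s)-(s-\hat s_i)^2/(4\kappa_i)$. This doubles $\kappa_i$.

**Lemma 3.1.** *The following hold for every sequence of steps.*

*(a) $T<n\Lambda^4$ and $\sum_i\kappa_i=\tilde O(n)$.*

*(b) At all times $|s_i|\le2\theta\kappa_i$, $|q_i'(s_i)+1|\le1/2$ and $|q_i(s_i)|\le\kappa_i$.*

*(c) Between steps, $K$ has diameter at most $3n\Lambda^4$ in the $G$-norm. Also $G\preceq e^{O(\Lambda)}H_0$ and $\|z-x_0\|_{H_0}\le e^{O(\Lambda)}$.*

*Proof:* Assume inductively that, before a step, $T<n\Lambda^4$, $|s_i|\le\frac32\theta\kappa_i$ and $\kappa_i<2^{4\Lambda}$. A move of length $\lambda$ in the $H$-norm changes $s_i$ by at most $\lambda\sqrt{\kappa_i}$.

The inserted term has gradient $(1-s)a$ at the old centre, where $|s|\le\gamma^2$. Hence the centre moves by at most $2\gamma$ in the new $H$-norm, and $|s_i|\le2\theta\kappa_i$ for all $i$. The minimum of $Q$ falls by at most $2\gamma^2$ and rises by at most $1$.

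For the softening, put $e_i=\hat s_i-s_i$. The new objective at $z+y$ is at least

$$Q(z)+\tfrac12\|y\|_H^2-\sum_{i\in I}\frac{(a_i\cdot y)^2+e_i^2}{2\kappa_i}\ \ge\ Q(z)-\gamma^2/2.$$

Its gradient at $z$ is $-\sum_{i\in I}e_ia_i/(2\kappa_i)$, which has dual norm at most $\gamma$ for the new Hessian. The centre therefore moves by at most $\gamma$. This restores $|s_i|\le\frac32\theta\kappa_i$. After $T$ steps we have $Q(z)\ge-3\gamma^2T$.

A cut with $\kappa=2^j$ has penalty

$$q(s)=-s+\frac{s^2}{2^{j+1}}+\sum_{l<j}\frac{2\hat s^{(l)}s-(\hat s^{(l)})^2}{2^{l+2}},\qquad \theta2^{l-1}\le|\hat s^{(l)}|\le3\theta2^l,$$

where $\hat s^{(l)}$ are the numbers used to soften it. Since $j\le4\Lambda$, this formula gives (b). For $j\ge1$ it also gives $q(s)-sq'(s)\le-\theta^2\kappa/32$. For $j=0$ the left side is nonpositive.

Replace each $q_i$ by its tangent at $s_i$. The resulting convex function still has the minimizer $z$ and the minimum $Q(z)$. Evaluating it at $y\in K$, where every slack is nonnegative, gives

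$$-3\gamma^2T\le\tfrac12-\tfrac12\sum_i s_i(y)-\frac{\theta^2}{32}\sum_{\kappa_i>1}\kappa_i.$$

Consequently,

$$\sum_i s_i(y)\le1+T\quad(y\in K),\qquad \sum_{\kappa_i>1}\kappa_i\le16/\theta^2+T/4.\tag{1}$$

The second inequality restores $\kappa_i<2^{4\Lambda}$. The first bounds the $G$-diameter of $K$ by $2+2(1+T)$. Applied on the inner ellipsoid of $K$, it also gives $\|a_i\|_{H_0^{-1}}\le R(1+T)$. Together with $H_0(z-x_0)=\sum_iq_i'(s_i)a_i$, this proves (c).

By (1), at least $7T/8-8/\theta^2$ cuts have never been softened. When such a cut was inserted, $H$ dominated the sum of $H_0$ and the matrices $a_ia_i^T$ of the earlier such cuts. Adding these cuts to $H_0$ in order therefore multiplies the determinant by at least $1+\gamma^2/4$ each time. Thus

$$(1+\gamma^2/4)^{7T/8-8/\theta^2}\le\det G/\det H_0\le e^{O(n\Lambda)}.$$

Hence $T=O(n\Lambda^3)$, which completes the induction and proves (a). $\square$

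The *load* of a period counts $1$ for each insertion and the new value of $\kappa_i$ for each softening. By Lemma 3.1, the load of the whole run is $\tilde O(n)$.

Mark the data at the end of some step by the superscript $\circ$, and call the cuts then present *old*. At a later time, let $Q_{\rm old}$ be the current objective without the terms of the newer cuts.

**Lemma 3.2.** *If the load since the marked step is at most $D$, then $\|\nabla Q_{\rm old}(z)\|^2_{(H^\circ)^{-1}}=O(D)$.*

*Proof:* Let $S$ be the set of old cuts softened in the period. Let $H_*$ be $H^\circ$ without their terms. Expand the unchanged part of $Q$ about $z^\circ$ and use $\nabla Q^\circ(z^\circ)=0$. This gives

$$\tfrac12\|z-z^\circ\|_{H_*}^2=Q(z)-Q^\circ(z^\circ)-\sum_{i\text{ new}}q_i(s_i)-\sum_{i\in S}\big[q_i(s_i)-q_i^\circ(s_i^\circ)-(q_i^\circ)'(s_i^\circ)(s_i-s_i^\circ)\big].$$

An insertion raises the minimum by at most $1$, and a softening does not raise it. By Lemma 3.1(b), each summand is $O(\kappa_i)$. The right side is therefore $O(D)$. Next,

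$$\nabla Q_{\rm old}(z)=H_*(z-z^\circ)-\sum_{i\in S}\big[q_i'(s_i)-(q_i^\circ)'(s_i^\circ)\big]a_i,$$

and each bracket has absolute value at most $1$. By the Cauchy–Schwarz inequality, the squared dual norm is at most $\|z-z^\circ\|_{H_*}^2+\sum_{i\in S}\kappa_i^\circ=O(D)$. $\square$

## 4. The centre need not be computed

We bring the dense matrices up to date only at occasional *refreshes*. The superscript $\circ$ now refers to the last refresh. Put

$$D=\lceil n^{2/13}\rceil,\qquad \zeta=1/(D\Lambda^7),\qquad k=\lceil C'(D+1+\Lambda^2)/\zeta^2\rceil=\tilde O(D^3).$$

Whenever the constructions of this section are used, the load since the last refresh will be at most $D$.

### 4.1. *An approximate centre*

Let $Q_{\rm old}$ have Hessian $H_{\rm old}$ and minimizer $z_{\rm old}$. Define

$$\bar H=H_0+\sum_{i\text{ old}}\max(1/\kappa_i^\circ,1/D)\,a_ia_i^T,\qquad P=\bar H^{-1},\qquad Z=H_{\rm old}^{-1}-P.$$

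Then $H_{\rm old}\preceq H^\circ\preceq\bar H$ and $G^\circ\preceq D\bar H$. In particular $Z\succeq0$. The matrix $P$ is fixed between refreshes. The matrix $Z$ has low rank and will be handled exactly.

Let the rows of $B$ be the normals of the at most $D$ new cuts, and let $\Omega$ be the diagonal matrix of their weights $1/\kappa_i$. Their penalties sum to $\frac12\|By-t\|_\Omega^2$ plus a constant, for a known vector $t$. With $\Gamma=BPB^T$ and $M_0=\Omega^{-1}+BZB^T$, we have

$$z=z_{\rm old}+(Z+P)B^T\nu,\qquad (M_0+\Gamma)\nu=t-Bz_{\rm old}.\tag{2}$$

Here $B^T\nu=\nabla Q_{\rm old}(z)$, so Lemma 3.2 gives $\|\nu\|_\Gamma^2=O(D)$.

We cannot afford to multiply each new cut by $P$. Instead, take independent vectors $\pi_1,\dots,\pi_k$ with law $N(0,P)$ and put

$$\tilde P=\frac1k\sum_j\pi_j\pi_j^T,\qquad \tilde\Gamma=B\tilde PB^T.$$

Let $\tilde\nu$ solve the system in (2) with $\tilde\Gamma$ in place of $\Gamma$. Define

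$$y_0=z_{\rm old}+ZB^T\tilde\nu,\qquad \hat z=y_0+\tilde PB^T\tilde\nu,\qquad \hat v=PB^T\tilde\nu,\qquad \tilde t=\tilde\Gamma\tilde\nu,$$

$$v=\arg\min_y\big\{\|y-\hat v\|_{G^\circ}^2+\|By-\tilde t\|^2\big\},\qquad \tilde z=y_0+v.$$

We shall compute $\hat z$ and use it to evaluate linear functions. The point $\tilde z$, called the *anchor*, is normally left implicit.

**Lemma 4.1.** *For each fixed vector $\xi$, the following hold with probability at least $1-2e^{-\Lambda^2}$.*

*(a) $|\xi\cdot(\hat z-z)|=O(\zeta\sqrt D)\,\|\xi\|_{H^{-1}}$.*

*(b) The number $\min_\mu\{\|\xi-B^T\mu\|_{Z+\tilde P}^2+\|\mu\|_{\Omega^{-1}}^2\}$ is within a factor $1\pm\zeta$ of $\|\xi\|_{H^{-1}}^2$.*

*(c) $\|\tilde z-z\|_H=O(\zeta D)$ and $\|v\|_{G^\circ}=O(D)$.*

*Proof:* By (F2), with the stated probability the quadratic forms $\tilde P$ and $P$ agree within a factor $1\pm\zeta$ on the span of $\xi$ and the rows of $B$. Part (b) follows from

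$$\|\xi\|_{H^{-1}}^2=\min_\mu\big\{\|\xi-B^T\mu\|_{Z+P}^2+\|\mu\|_{\Omega^{-1}}^2\big\}.\tag{3}$$

Put $\delta=\tilde\nu-\nu$. From $(M_0+\tilde\Gamma)\delta=(\Gamma-\tilde\Gamma)\nu$ we obtain

$$\|\delta\|_{M_0+\Gamma}\le2\zeta\|\nu\|_\Gamma=O(\zeta\sqrt D).$$

In particular $\|\tilde\nu\|_\Gamma=O(\sqrt D)$. The two linear systems also give

$$\hat z-z=H_{\rm old}^{-1}B^T\delta+(\tilde P-P)B^T\tilde\nu,\qquad B(\hat z-z)=-\Omega^{-1}\delta.$$

Write $\xi=(\xi-B^T\mu)+B^T\mu$, with $\mu$ optimal in (3). Apply the first identity to the first summand and the second identity to the second. The Cauchy–Schwarz inequality then proves (a).

For (c), let $v'=PB^T\Gamma^+\tilde t$, where $\Gamma^+$ is the pseudoinverse. Since $\Gamma$ and $\tilde\Gamma$ have the same range, $Bv'=\tilde t$. Moreover,

$$\|v'-\hat v\|_{\bar H}\le\zeta\|\tilde\nu\|_\Gamma=O(\zeta\sqrt D).$$

The point $z'=y_0+v'$ satisfies

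$$z'-z=H_{\rm old}^{-1}B^T\delta+v'-\hat v,\qquad B(z'-z)=-\Omega^{-1}\delta.$$

Hence $\|z'-z\|_H=O(\zeta\sqrt D)$.

The quadratic defining $v$ is nonnegative and has Hessian $2G$. Because $G^\circ\preceq D\bar H$, its value at $v'$ is $O(\zeta^2D^2)$. Thus $\|v-v'\|_G=O(\zeta D)$, which gives the first claim. The second follows from $\|v'\|_{G^\circ}\le\sqrt D\,\|v'\|_{\bar H}=O(D)$. $\square$

### 4.2. *Samples about the anchor*

Fix an anchor satisfying Lemma 4.1(c), and a scale $\beta\ge\gamma/(8\Lambda^3)$. Let $M$ have $k$ fresh independent columns $g_j$ with law $N(0,(G^\circ)^{-1})$. Given the vectors $g_j$ and $PG^\circ g_j$, we can compute both $BM$ and

$$\hat v^TG^\circ M=\tilde\nu^TB(PG^\circ M).$$

Let $\mathcal R\subset\mathbb R^k$ be the span of the rows of these two matrices.

> **Procedure: Sample** $(\beta)$
>
> 1. Draw $c\in\mathcal R$ with Gaussian density proportional to
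> $$\exp\Big(-\big[k\|c\|^2-2\hat v^TG^\circ Mc+\|BMc-\tilde t\|^2\big]\big/(2\beta^2)\Big).$$
> 2. If $\|c\|<\beta$, add a vector orthogonal to $\mathcal R$, chosen from $\mathcal R$ and $c$ alone, so that $\|c\|=\beta$.
> 3. Return $y_0+Mc$.

**Lemma 4.2.** *The law of the output is within total variation distance $1/(200\Lambda^2)$ of $N(\tilde z,\beta^2G^{-1})$.*

*Proof:* Use coordinates in which $G^\circ=I$, so that $G=I+B^TB$. Let $\Pi$ be the projection onto the span $U$ of $\hat v$ and the rows of $B$. This span has dimension at most $D+1$ and contains $v=G^{-1}(\hat v+B^T\tilde t)$.

Put $S=\Pi MM^T\Pi/k$, viewed as an operator on $U$. By (F2), $\|S-I\|\le\zeta$ except with probability $2e^{-\Lambda^2}$. Condition on a value of $\Pi M$ for which this holds.

The map $c\mapsto u=\Pi Mc$ is a bijection from $\mathcal R$ to $U$, and $k\|c\|^2=u^TS^{-1}u$. Hence $u$ is Gaussian with inverse covariance $(S^{-1}+B^TB)/\beta^2$. Its mean $\bar u$ satisfies

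$$\bar u-v=(S^{-1}+B^TB)^{-1}(I-S^{-1})v,$$

so $\|\bar u-v\|_G=O(\zeta D)$. The relative entropy between this law and $N(v,\beta^2G^{-1})$ on $U$ is therefore $O(\zeta^2D+\zeta^2D^2/\beta^2)$. By Pinsker's inequality, their distance is $O(\Lambda^{-3})$.

Also $\mathbb E\|c\|^2=O((D^2+\beta^2D)/k)$. By Markov's inequality, the first line of the procedure gives $\|c\|<\beta$ except with probability $O(\Lambda^{-3})$. The second line leaves $u$ unchanged.

Finally, $(I-\Pi)M$ is independent of $\Pi M$ and $c$. When $\|c\|=\beta$, the vector $(I-\Pi)Mc$ is thus exactly $N(0,\beta^2I)$ on $U^\perp$, independently of $u$. This is the required law on $U^\perp$, where $G$ is the identity. $\square$

### 4.3. *The cost*

**Lemma 4.3.** *Within $\tilde O(n^{2.85})$ operations one can carry out all steps and serve $\tilde O(n)$ adaptive requests of the following kinds.*

*(i) Given $\xi$, with $h=\|\xi\|_{H^{-1}}$, return $\hat h\in[h,2h]$ and a number within $\gamma h/4$ of $\xi\cdot z$.*

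*(ii) Fix a new anchor, with $\|\tilde z-z\|_H\le\gamma/16$.*

*(iii) Run Sample for an anchor fixed since the last step or refresh.*

*Within the same bound, $\tilde O(\sqrt n)$ of the anchors can be computed explicitly. The probability of an incorrect step, estimate or anchor is $e^{-\Omega(\Lambda^2)}$.*

*Proof:* Each request uses fresh random vectors. Lemmas 4.1 and 4.2 then give (i)–(iii).

After an insertion, compute a new $\hat z$, put $\hat s_i=s_i(\hat z)$, and select $I=\{i:|\hat s_i|\ge\theta\kappa_i\}$. Lemma 4.1(a) and a union bound give $|\hat s_i-s_i|=O(\zeta\sqrt{D\kappa_i})$ for all $i$, so the selection is valid.

If softening $I$ keeps the load below $D$, use these estimates. Their weighted squared error is $O(\zeta^2D^2)\le\gamma^2$. Otherwise refresh, soften $I$ using the exact slacks, and refresh again. The second case occurs $\tilde O(n/D)$ times. A union bound over the run gives the stated probability. It remains to count operations.

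*Stored matrices.* Let $F$ have $N=2n+n\Lambda^4$ rows. These are the unit vectors, the rows of a Cholesky factor of $H_0$, the old cut normals, and zero rows as padding. A point $y$ is represented by $Fy$, which contains both its coordinates and its products with the old cuts. Write

$$\bar H=F^T\bar WF,\qquad G^\circ=F^TWF,$$

where $\bar W$ and $W$ are diagonal and vanish on the unit rows and the padding. We store $F(H^\circ)^{-1}F^T$, $FPF^T$ and $F(G^\circ)^{-1}F^T$. For an $N\times N$ standard Gaussian matrix $\Xi$, we also store

$$FPF^T\bar W^{1/2}\Xi,\qquad F(G^\circ)^{-1}F^TW^{1/2}\Xi,\qquad FPF^TW^{1/2}\Xi.$$

Their columns represent vectors $\pi_j$, $g_j$ and $PG^\circ g_j$ with the required laws. Each column of $\Xi$ is used once. No decision depends on the unused columns, so they remain independent of the past.

The run uses $\tilde O(nk)$ columns. It therefore needs $\tilde O(k)$ matrices $\Xi$, each prepared when the previous one is exhausted. These cost $\tilde O(D^3n^{2.376})$ in total, which also covers initialization.

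*Refreshes.* Suppose that $r\le D$ cuts have changed. Then $F$, the weights and the three Hessians change by rank at most $r$. By the Woodbury identity and the product rule, every stored matrix changes by rank $O(r)$. The factors of these changes are obtained and applied with $O(1)$ products of dimensions $N,N,O(r)$. By (F1), this costs $\tilde O(n^{2.001})$. Larger changes are processed in groups of $D$, and the exact centre then costs $O(N^2)$.

An anchor is computed from $v=G^{-1}(G^\circ\hat v+B^T\tilde t)$ with one refresh and $O(N^2)$ further operations. All of this work costs $\tilde O((n/D+\sqrt n)n^{2.001})$.

*Work between refreshes.* Let $J$ be the set of old cuts whose weights in $\bar H$ and $H_{\rm old}$ differ. Such a cut either has $\kappa_i^\circ>D$ or has been softened since the refresh. Hence $|J|=\tilde O(n/D)$. If $E$ is the diagonal matrix of weight differences, then

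$$Z=H_{\rm old}^{-1}F_J^TEF_JP.$$

Maintain $FH_{\rm old}^{-1}F_J^T$, $FZB^T$ and $Fz_{\rm old}$. The matrix $F_JP$ is already stored, so $FZ\xi$ can be found for any $\xi$ in $O(N|J|)$ operations. This covers an insertion.

Softening an old cut $i$ adds to $H_{\rm old}^{-1}$ a multiple of $ww^T$, where $w=Pa_i+Za_i$. It also moves $z_{\rm old}$ by a multiple of $w$. The vector $FPa_i$ is stored, so the maintained quantities are updated in $\tilde O(n^2/D)$ operations.

The rest of a request or step consists of multiplying at most $D+1$ vectors by $O(k)$ stored columns, doing linear algebra on the results, and combining those columns. This takes $O(NDk+D^2k)=\tilde O(nD^4)$ operations.

The total is

$$\tilde O\big(D^3n^{2.376}+(n/D+\sqrt n)n^{2.001}+n^3/D+n^2D^4\big)=\tilde O(n^{2.85}).\qquad\square$$

## 5. Samples suffice to find a cut

Besides the centre, we keep an explicit point $x$ and a scale $\sigma$ with the invariant

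$$\Pr(x+\sigma g\notin K)\le1/4,\qquad g\sim N(0,G^{-1}).\tag{4}$$

Under (4), $K$ contains the $G$-ball of radius $\sigma/2$ about $x$. Otherwise a halfspace missing $K$ would have probability more than $0.3$.

If the probability in (4) is at most $1/8$ at some time, then (4) survives all later growth of $G$. Indeed, the earlier Gaussian can be written as $g+g'$, with $g'$ symmetric and independent of $g$. If $x+\sigma g$ lies outside $K$, so does one of the points $x+\sigma(g\pm g')$.

Let $p(y)=\inf\{\lambda>0:y-x\in\lambda(K-x)\}$. Given $Y\notin K$, bisect the segment from $x$ to $Y$ a total of $\Lambda^2$ times, keeping one end in $K$ and one end $Y'$ outside. Scale the normal $\xi$ returned at $Y'$ so that $\xi\cdot(Y'-x)=1$, and put $\psi(y)=\xi\cdot(y-x)-1$. Then $\psi\le0$ is valid for $K$, and

$$\psi\le p-1,\qquad \psi(Y)\ge0,\qquad \psi(Y)\ge p(Y)-1-2^{-\Lambda^2}p(Y)^2.\tag{5}$$

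For the last inequality, write $Y'=x+\lambda(Y-x)$. Then $\psi(Y)+1=1/\lambda$ and $\lambda\le1/p(Y)+2^{-\Lambda^2}$.

Call the cut *near* if $\psi(z)>-\gamma h/4$, where $h=\|\xi\|_{H^{-1}}$. Call $Y$ *useful* if $Y\notin K$ and every cut that the oracle could return at $Y'$ is near.

To test a cut, put $\chi=1+\xi\cdot x$. Obtain $\hat h$ and an estimate $\hat\chi$ of $\xi\cdot z$ from Lemma 4.3(i). *Accept* the cut if $\chi-\hat\chi\le\gamma\hat h/2$. Every near cut is accepted, and every accepted cut gives a legal input to Step, namely

$$a=\gamma\xi/\hat h,\qquad \tau=\gamma\max(\chi,\hat\chi)/\hat h.$$

Now put $\bar\sigma=\gamma/(160\Lambda^3\sqrt n)$, and suppose that $\bar\sigma/(2R)\le\sigma<\bar\sigma/2$. For $0\le j\le\Lambda^2$ define

$$\alpha=8\Lambda\sigma/\gamma,\qquad \alpha_j=1-(1-\alpha)^j,\qquad \sigma_j=(1-\alpha_j)\sigma+\alpha_j\bar\sigma,$$

$$Y_j=(1-\alpha_j)x+\alpha_j\tilde z+\sigma_jg.$$

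Direct substitution shows that $\alpha<1$ and that, for $j\ge1$,

$$\sigma\Big(1+\frac1{40\Lambda^2\sqrt n}\Big)\le\sigma_j\le2\sigma,\qquad \frac{\sigma_j}{\alpha_j}\ge\frac{\gamma}{8\Lambda^3}.\tag{6}$$

**Lemma 5.1.** *Assume (4) and $\|\tilde z-z\|_H\le\gamma/16$. If each $Y_j$, $1\le j\le\Lambda^2$, is useful with probability at most $1/(100\Lambda^2)$, then $\Pr(Y_{\Lambda^2}\notin K)\le1/8$.*

*Proof:* With probability at least $0.98$, we have $\|g\|_G\le10\sqrt n$ and none of these $Y_j$ is useful. Work on this event. The point $Y_\infty=\tilde z+\bar\sigma g$ satisfies

$$\|Y_\infty-z\|_H\le\gamma/8,\qquad Y_j=(1-\alpha)Y_{j-1}+\alpha Y_\infty.$$

By Lemma 3.1(c) and (4), all the numbers $\|Y_j-x\|_G$ and $p(Y_j)$ are at most $e^{O(\Lambda)}$.

Put $e_j=p(Y_j)-1$. If $Y_j\notin K$, choose for it a cut that is not near. Then $\psi(Y_\infty)\le-\gamma h/8$, and (5) gives

$$0\le\psi(Y_j)\le(1-\alpha)e_{j-1}-\alpha\gamma h/8=(1-\alpha)e_{j-1}-\Lambda\sigma h.\tag{7}$$

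Since $\xi\cdot(Y_j-x)\ge1$, we have $h\ge e^{-O(\Lambda)}$. Thus $\Lambda\sigma h\ge\varepsilon_0$ for a fixed $\varepsilon_0=e^{-O(\Lambda)}$. By (7), $e_{j-1}\le\varepsilon_0$ forces $Y_j\in K$.

In particular, on our event a sequence that starts in $K$ stays in $K$. Hence each $Y_j$ lies in $K$ with unconditional probability at least $0.73$. By (F3) and (6), all $Y_j$ are within $G$-distance $\Lambda\sigma$ of $K$, except with probability $\Lambda^2e^{-\Lambda^2/8}\le0.01$. Discard that event too.

If now $Y_j\notin K$, then

$$\psi(Y_j)\le\Lambda\sigma\|\xi\|_{G^{-1}}\le\Lambda\sigma h.$$

So (7) gives $2\psi(Y_j)\le e_{j-1}$. Since $e_{j-1}>\varepsilon_0$, it follows from (5) that $e_j\le\frac23e_{j-1}$. As $e_0\le e^{O(\Lambda)}$, the sequence enters $K$ within $O(\Lambda)$ terms and stays there. The discarded probability is at most $0.03$. $\square$

> **Procedure: Round** $(K,x_0,H_0,R)$
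>
> 0. **Initialize** with no cuts, $x=x_0$ and $\sigma=\bar\sigma/(2R)$.
> 1. **While** $\sigma<\bar\sigma/2$:
>    - Fix an anchor $\tilde z$.
>    - For each $j=1,\dots,\Lambda^2$, draw $\Lambda^4$ points $Y=(1-\alpha_j)x+\alpha_jy$, with $y$ from Sample$(\sigma_j/\alpha_j)$. For each $Y\notin K$, find a cut by bisection and test it.
>    - If some cut is accepted, perform Step with one such cut.
>    - Otherwise compute $\tilde z$, and replace $(x,\sigma)$ by $\big((1-\alpha_{\Lambda^2})x+\alpha_{\Lambda^2}\tilde z,\ \sigma_{\Lambda^2}\big)$.
> 2. **Return** $x$ and $G/(3n\Lambda^4)^2$.

**Theorem 5.2.** *Given a separation oracle for $K$ and an $R$-rounding with $R\le e^\Lambda$, Round returns a $\rho$-rounding, where $\rho=n^{3/2}\Lambda^9$, with probability at least $1-e^{-\Lambda}$. It uses $\tilde O(n)$ oracle calls and $\tilde O(n^{2.85})$ further operations.*

*Proof:* Initially the probability in (4) is at most $0.01$, by Markov's inequality.

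Suppose that some $Y_j$ is useful with probability above $1/(100\Lambda^2)$. By Lemma 4.2, each corresponding sample is useful with conditional probability at least $1/(200\Lambda^2)$. A cut is then accepted except with probability $e^{-\Lambda^2/200}$. Apart from such failures, Lemma 5.1 applies whenever $(x,\sigma)$ is replaced. This maintains (4).

By Lemma 3.1, there are fewer than $n\Lambda^4$ steps. By (6), there are $O(\Lambda^3\sqrt n)$ replacements. The number of calls is therefore $\tilde O(n)$, and Lemma 4.3 bounds the operations. A union bound gives the stated probability. A run that exceeds these budgets, or meets an undefined operation, is abandoned.

At termination, $K$ contains the $G$-ball of radius $\bar\sigma/4$ about $x$. By Lemma 3.1(c), it lies in the $G$-ball of radius $3n\Lambda^4$. The ratio of these radii is $O(n^{3/2}\Lambda^8)\le\rho$. $\square$

Round works in the original coordinates. No dense change of variables is applied to an individual query or cut.

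## 6. Rounding solves the Lagrangean dual

It remains to obtain descent from rounding. The next lemma does so by a projective transformation.

**Lemma 6.1.** *Suppose we have a separation oracle and a $\rho$-rounding $(x,H)$ for $K$, and a linear function $t$ with $|t|\le4$ on $K-x$. Within the cost and failure probability of Theorem 5.2, we can either find $y\in K$ with $t(y-x)\ge3/4$, or conclude that $t<1$ on $K-x$.*

*Proof:* Translate so that $x=0$, and let $p$ be as in Section 5. Put

$$K'=\{y:p(y)\le1+t(y)\le8\rho+1\}.$$

This convex body contains the $H$-ball of radius $1/(5\rho)$ and lies in the one of radius $8\rho+1$. The ratio is at most $e^\Lambda$.

To separate $y$ from $K'$, return $-t$ if $1+t(y)\le0$, and return $t$ if $t(y)>8\rho$. Otherwise query $y/(1+t(y))$ in $K$. Membership there is equivalent to $y\in K'$. If $\xi$ is returned, put $\chi=\xi\cdot y/(1+t(y))>0$ and return $\xi-\chi t$. This normal has product $\chi$ with $y$, and product at most $\chi$ with every point of $K'$. The conversion takes $O(n)$ operations.

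Round $K'$, and let $y^+$ maximize $t$ on the resulting inner ellipsoid. If $t(y^+)\ge3$, return $y^+/(1+t(y^+))$.

Suppose that $t$ reaches $1$ on $K$. Then $K'$ contains $0$ and a point with $t=8\rho$. The width of the inner ellipsoid in $t$ is therefore at least $8$. Since $t\ge-1$ on $K'$, we get $t(y^+)\ge3$. So if $t(y^+)<3$, the second conclusion is correct. $\square$

We can now prove the main result.

**Theorem 6.2.** *Let $\mathcal B\subset\mathbb R^m$ be a given box with sides parallel to the axes. Let $V>0$ be a given upper bound on $\max_{\mathcal B}\mathcal L-\min_{\mathcal B}\mathcal L$, and let $0<\varepsilon,\delta<1/2$. A randomized algorithm finds, with probability at least $1-\delta$, multipliers $u\in\mathcal B$ with*

$$\mathcal L(u)\le\min_{\mathcal B}\mathcal L+\varepsilon V.$$

*It uses*

$$\tilde O(m\log(1/\varepsilon))\ \text{ subproblem calls and }\ \tilde O(m^{2.85}\log(1/\varepsilon))\ \text{ further operations}$$

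*in the real arithmetic model of Section 2.1. All calls are made in $\mathcal B$, and $\tilde O$ hides powers of $\log(2m\log(2/\varepsilon)/\delta)$. The same holds for any continuous convex function on $\mathcal B$ with an oracle for values and subgradients.*

*Proof:* Delete any fixed coordinates. Scale the box to $[0,1]^m$, subtract one function value, and divide by $V$. This gives a convex function $f$ with values in $[-1,1]$. Put $n=m+1$ and

$$K_\ell=\{(u,\eta):u\in[0,1]^m,\ f(u)\le\eta\le\ell\}.$$

Separation from $K_\ell$ takes at most one call and $O(m)$ operations. Write $\eta(y)$ for the last coordinate of $y$. Take $\Lambda$ to be a large multiple of the logarithm in the statement.

We maintain bounds $\underline\ell\le\min f<\ell$ and a $\rho$-rounding $(x,H)$ of $K_\ell$. Initially $\underline\ell=-1$ and $\ell=3$. An $O(\sqrt n)$-rounding is then explicit, because $K_3$ lies between $[0,1]^m\times[1,3]$ and $[0,1]^m\times[-1,3]$.

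A stage proceeds as follows, with $\varphi=\ell-\underline\ell$. If $\eta(x)\le\ell-\varphi/2$, put $y=x$. Otherwise put

$$\lambda=\eta(x)-\ell+3\varphi/4>\varphi/4,$$

and apply Lemma 6.1 with $t=-\eta/\lambda$. There are two outcomes.

- We learn that $\min f>\ell-3\varphi/4$. Raise $\underline\ell$ to this value and end the stage.
- We obtain $y\in K_\ell$ with $\eta(y)\le\eta(x)-3\lambda/4\le\ell-\varphi/2$.

Once such a point $y$ is at hand, put $\ell'=(\ell+\eta(y))/2$. Then

$$(y+K_\ell)/2\subseteq K_{\ell'}\subseteq K_\ell.$$

Hence $((x+y)/2,H/4)$ is a $4\rho$-rounding of $K_{\ell'}$. Apply Round to restore the ratio $\rho$, and replace $\ell$ by $\ell'$.

Each stage multiplies $\varphi$ by at most $3/4$ and uses Round at most twice. After $O(\log(1/\varepsilon))$ stages, the first $m$ coordinates of $x$ give the required multipliers. Theorem 5.2 and a union bound complete the proof. $\square$

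For integer data the box need not be supplied, and the answer can be made exact. The tie-breaking argument below is the isolation method of Klivans and Spielman [25].

**Corollary 6.3.** *Suppose that $d$ is finite. Suppose also that, for all $x\in X$, the number $cx$ and the entries of $b-Ax$ are integers of absolute value at most a given integer $\Delta\ge2$. Then exactly optimal multipliers for (D) can be found with probability at least $1-\delta$, using $\tilde O(m^2\log\Delta)$ calls and $\tilde O(m^{3.85}\log\Delta)$ further operations. Here $\tilde O$ hides powers of $\log(2m\log(2\Delta)/\delta)$.*

*Proof:* Put $\Theta=((m+1)\Delta)^{m+1}$. By Cramer's rule, (D) has an optimum in $[0,\Theta]^m$. Each vertex of the epigraph over this box has a common denominator at most $\Theta$. Each multiplier therefore takes at most $2\Theta^3$ values at the vertices.

Let $N_0$ be the least power of two above $4m\Theta^3/\delta$. Draw $w$ uniformly from $\{1,\dots,N_0\}^m$, and put

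$$f(u)=\mathcal L(u)+\mu\,w\cdot u,\qquad \mu=1/(2mN_0\Theta^3).$$

The perturbation lies in $[0,1/(2\Theta^2)]$, while distinct vertex values of $\mathcal L$ differ by at least $1/\Theta^2$. So every vertex minimizing $f$ is optimal for (D).

With the other coordinates of $w$ fixed, $\min f$ is a concave piecewise linear function of $w_i$ with at most $2\Theta^3$ slopes. Two minimizing vertices can differ in $u_i$ only at a breakpoint. Hence the minimizing vertex is unique with probability at least $1-\delta/2$.

In that case every other vertex is worse by at least $\mu/\Theta^2$. A point whose error is at most $\mu/(4\Theta^5)$ is then within $1/(4\Theta^2)$ of the optimal vertex in each coordinate. Continued fractions recover the vertex.

Apply Theorem 6.2 with failure probability $\delta/2$ and $V=m\Theta(\Delta+1)$. The required accuracy has $\log(1/\varepsilon)=O(m\log(m\Delta)+\log(1/\delta))$. $\square$

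The theorem also lowers the cubic term in the weakly polynomial bound of [5] for submodular minimization.

**Corollary 6.4.** *An integer-valued submodular function on the subsets of an $m$-element set, with absolute value at most a given $M\ge2$, can be minimized with probability at least $1-\delta$. This takes $\tilde O(m^2\log M)$ evaluations and $\tilde O(m^{2.85}\log M)$ further operations, where $\tilde O$ hides powers of $\log(2m\log(2M)/\delta)$.*

*Proof:* Apply Theorem 6.2 to the Lovász extension [26], with $V=2M$ and $\varepsilon=1/(4M)$. Each call takes $m+1$ evaluations and a sort. The extension is an average over threshold sets and has the same minimum as the set function. By integrality, one threshold set of the returned point is optimal. $\square$

## 7. Conclusion

The reduction from the Lagrangean dual to its subproblem does not need a dense matrix–vector product for every cut. With randomization and real arithmetic, a nearly linear number of calls per bit of accuracy is compatible with subcubic overhead.

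Two questions remain. The first is how far the exponent can fall. Ours comes from balancing about $n^3/D$ operations for refreshes against $D^3n^{2.376}$ for random vectors, so smaller sketches would improve it at once. The second is whether the same bound holds with numbers of modest precision. We have not analysed rounding errors or carried out experiments, and the dependence on fast matrix multiplication makes the present result a theoretical one.
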